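# A Short Proof of the Multihomogeneous α-Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the α-Theorem of Dedieu and Shub for the multihomogeneous Newton method. It covers analytic systems with surjective derivative, square or underdetermined, defined on a ball of radius $1/(8\gamma)$ about the starting point. It raises the admissible value of $\alpha$ from $1/137$ to $1/16$. Their γ-Theorem follows from the same estimates.

## 1. Introduction and Main Results.

### Section 1.1. Introduction.

Smale [9] showed that the convergence of Newton's method can be guaranteed from data at the starting point, and Shub [7] adapted the method to projective space. Dedieu and Shub [2] carried both ideas over to products of projective spaces. Their main result is an α-Theorem. The purpose of this paper is to prove it with two short lemmas and one induction.

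Two examples from [2] show the kind of system involved. The map $((a,b),x)\mapsto (bA-aB)x$, whose zeros are the eigenpairs of a matrix pencil, is linear in each of two groups of variables. The evaluation $(g,x)\mapsto g(x)$ of a homogeneous polynomial system is linear in $g$, and its coordinates are homogeneous in $x$. In the second example the degrees may differ from one equation to the next, and the zeros are in general not isolated.

In general, let $\mathbb E=\mathbb E_1\times\dots\times\mathbb E_k$ be a product of finite dimensional Hermitian spaces, with Hermitian products linear in the first argument, and let $\mathbb F=\mathbb C^m$. Everything below also holds over $\mathbb R$, with the same proofs. For $\lambda\in\mathbb C^k$ and $x\in\mathbb E$ we write $\lambda x=(\lambda_1x_1,\dots,\lambda_kx_k)$. An analytic map $f:\mathbb E\to\mathbb F$ is *multihomogeneous* if
$$f(\lambda x)=\Lambda(\lambda)f(x),\qquad \Lambda(\lambda)=\operatorname{diag}\Big(\prod_{j=1}^k\lambda_j^{d_{ji}}\Big)_{1\le i\le m},$$
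whenever all the $\lambda_j$ are nonzero. As in [2], the domain of $f$ may be an open subset invariant under these scalings. Differentiation in $x$ gives
$$Df(\lambda x)(\lambda v)=\Lambda(\lambda)Df(x)v. \tag{$*$}$$

Let $\mathbb E^\star$ be the set of $x\in\mathbb E$ with all $x_i\ne0$. For $x,y\in\mathbb E^\star$ and $v\in\mathbb E$ put
$$x^\perp=\prod_{i=1}^k x_i^\perp,\qquad \|v\|_x^2=\sum_{i=1}^k\frac{\|v_i\|^2}{\|x_i\|^2},\qquad d_R(x,y)^2=\sum_{i=1}^k\Big(\arccos\frac{|\langle x_i,y_i\rangle|}{\|x_i\|\,\|y_i\|}\Big)^2 .$$
Thus $d_R$ is the Riemannian distance on $\mathbb P(\mathbb E_1)\times\dots\times\mathbb P(\mathbb E_k)$.

We call $x\in\mathbb E^\star$ *regular* if $Df(x)|_{x^\perp}$ is onto. In that case $A_x=(Df(x)|_{x^\perp})^\dagger$ denotes the Moore-Penrose inverse: $A_xw$ is the solution $v\in x^\perp$ of $Df(x)v=w$ for which $\|v\|_x$ is least. The iteration and its invariants are those of [2].

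**Definition 1.** For regular $x$, let $N_f(x)=x-A_xf(x)$. The *Newton sequence* of $x$ is $x_0=x$, $x_{n+1}=N_f(x_n)$.

**Definition 2.** For regular $x$, let
$$\beta(f,x)=\|A_xf(x)\|_x,\qquad \gamma(f,x)=\max\Big(1,\ \sup_{l\ge2}\Big\|A_x\frac{D^lf(x)}{l!}\Big\|_x^{\frac1{l-1}}\Big),$$
and $\alpha(f,x)=\beta(f,x)\gamma(f,x)$. The norm in $\gamma$ is that of $l$-linear operators on $(\mathbb E,\|\cdot\|_x)$.

One convention on the domain is needed, since otherwise the zeros of $f$ could simply be deleted from it. When a hypothesis involves $\alpha(f,z)$ or $\gamma(f,z)$, we assume that $f$ is defined on the ball
$$\|y-z\|_z\le \frac1{8\gamma(f,z)}.$$
This is automatic for maps defined on $\mathbb E^\star$. It is implicit in [2], where $f$ is expanded in its Taylor series on a larger ball (Lemma 2.b there). If the domain is smaller, Theorems 1 and 2 still hold for the sum of the Taylor series of $f$ at $z$, because their proofs use homogeneity only near $z$.

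Throughout,
$$\sigma=\sum_{j\ge0}\Big(\frac12\Big)^{2^j-1}=1.6328\ldots$$

### Section 1.2. α-Theorem.

**Theorem 1.** *Let $f:\mathbb E\to\mathbb F$ be analytic and multihomogeneous, and let $x\in\mathbb E^\star$ be regular with $\alpha(f,x)\le 1/16$. Then the Newton sequence of $x$ is well defined and converges in $\mathbb E$ to a zero $\zeta\in\mathbb E^\star$ of $f$. For all $n\ge0$,*
$$\|x_{n+1}-x_n\|_{x_n}\le\Big(\frac12\Big)^{2^n-1}\beta(f,x),\qquad d_R(\zeta,x_n)\le\sigma\Big(\frac12\Big)^{2^n-1}\beta(f,x).$$

With $1/137$ in place of $1/16$ this is Theorem 1 of [2]. We have chosen the constant for easy arithmetic and do not claim that it is optimal.

The affine α-Theorem is due to Smale [9], and its underdetermined version to Shub and Smale [8]. For square systems on a single projective space there is an α-Theorem of Malajovich [4]. Dedieu, Malajovich and Shub [1, Theorem 4.1] treat square polynomial systems under a hypothesis on the condition number, by combining the affine α-Theorem with the projective γ-Theorem. Malajovich [5, Theorem 2.5.2] retains the affine constant $(13-3\sqrt{17})/4$, but for a different iteration, in which the hyperplane $x_0^\perp$ is kept fixed.

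The difficulty in Theorem 1 is that $x_n^\perp$ moves. As it turns, it picks up the derivative of $f$ in the radial directions $\lambda x$, and this derivative does not appear in Definition 2. At a zero it vanishes. The proof in [2] therefore obtains an auxiliary zero from the affine theorem of [8], compares kernels and their complements with those at that zero, and estimates $\beta$ and $\gamma$ again after each step. This takes fourteen lemmas and a section on angles between subspaces.

Our proof rests on the observation that the radial derivative is at most $3\alpha$, whatever the degrees (Lemma 1). For square polynomial systems with $k=1$ this quantity is the invariant $\delta(f,x)$ of [1], which is bounded there by the condition number and the degree [1, Lemma 3.6]. We have not found the bound by $\alpha$ in the literature. Once it is known, one Neumann series controls $A_y$ on a whole ball (Lemma 2). We need no auxiliary zero, no earlier convergence theorem, no angles between subspaces, and no estimate of $\gamma$ at a second point.

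The other ingredients are classical. Writing the projective Newton step as a bordered linear system is standard; see [5, Remark 2.4.1]. Residuals are measured in the affine invariant manner of Deuflhard and Heindl [3]. The reduction of Smale's hypothesis to a bound on the second derivative is used by Wang [10]. The final induction is Mysovskikh's, in the form given by Polyak for steps of least norm; see [6, Theorem 4]. We prove everything that we use.

### Section 1.3. γ-Theorem.

**Theorem 2.** *Let $f$ be analytic and multihomogeneous, and let $\zeta\in\mathbb E^\star$ be a zero of $f$ at which $Df(\zeta)$ is onto. Suppose that $x\in\mathbb E^\star$ and $\|x-\zeta\|_\zeta\,\gamma(f,\zeta)\le1/32$. Then the Newton sequence of $x$ is well defined and converges to a zero $\zeta'\in\mathbb E^\star$ of $f$, with*
$$d_R(\zeta',x_n)\le\sigma\Big(\frac12\Big)^{2^n-1}\beta(f,x)\qquad(n\ge0),$$
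$$d_R(\zeta',x)\le3\|x-\zeta\|_\zeta,\qquad d_R(\zeta',N_f(x))\le30\,\gamma(f,\zeta)\|x-\zeta\|_\zeta^2 .$$

**Corollary 1.** *Let $f$ and $\zeta$ be as in Theorem 2, and let $x\in\mathbb E^\star$ satisfy $d_R(x,\zeta)\gamma(f,\zeta)\le1/60$. Then the Newton sequence of $x$ converges to a zero $\zeta'\in\mathbb E^\star$ of $f$, and for all $n\ge0$*
$$d_R(\zeta',x_{n+1})\le\Big(\frac12\Big)^{2^n}d_R(\zeta,x).$$

These are Theorem 2 and Corollary 1 of [2], on which the path-following results of that paper depend. The value obtained there in place of $1/32$ is about $0.00005$.

Section 2.1 contains the two lemmas. Theorem 1 is proved in Section 2.2, and Theorem 2 and its corollary in Section 2.3.

## 2. Proofs of Theorems.

### Section 2.1. The derivative near a regular point.

Fix a regular point $z$, and write $\alpha,\beta,\gamma$ for the invariants of $f$ at $z$. Multiplying the Hermitian product of $\mathbb E_i$ by a positive constant changes nothing defined in Section 1.1. So we may assume that $\|z_i\|=1$ for all $i$. We use the standard norm on $\mathbb C^k$ and the fixed norms
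$$\|v\|=\|v\|_z\quad(v\in\mathbb E),\qquad \|w\|=\|A_zw\|_z\quad(w\in\mathbb F).$$
The second is a norm because $A_z$ is injective. Definition 2 and the least norm property of $A_z$ give
$$\|D^lf(z)\|\le l!\,\gamma^{l-1}\quad(l\ge2),\qquad \|Df(z)v\|\le\|v\|\quad(v\in z^\perp). \tag{1}$$

Let $B$ be the closed ball $\|y-z\|\le1/(8\gamma)$, and let $y\in B$. Since $\gamma\ge1$, we have $7/8\le\|y_i\|\le9/8$. Hence $B\subset\mathbb E^\star$ and
$$\tfrac78\|v\|_y\le\|v\|\le\tfrac98\|v\|_y\qquad(v\in\mathbb E). \tag{2}$$
By (1), the Taylor series of $f$ at $z$ converges on the open ball of radius $1/\gamma$, so it represents $f$ on $B$. Differentiating it twice gives
$$\|D^2f(y)\|\le\gamma\sum_{l\ge2}l(l-1)\,8^{-(l-2)}=2\Big(\frac87\Big)^3\gamma\le3\gamma. \tag{3}$$

**Lemma 1.** *For every $\lambda\in\mathbb C^k$ we have $\|Df(z)(\lambda z)\|\le3\alpha\|\lambda\|$.*

**Proof.** Let $v=A_zf(z)$, so that $v\in z^\perp$, $\|v\|=\beta$ and $f(z)=Df(z)v$. Multiply the last equation by $\Lambda(\mu)$. By homogeneity and $(*)$,
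$$f(\mu z)=Df(\mu z)(\mu v).$$
Differentiate with respect to $\mu$ at $(1,\dots,1)$, in the direction $\lambda$:
$$Df(z)(\lambda z)=D^2f(z)(\lambda z,v)+Df(z)(\lambda v).$$
Here $\|\lambda z\|=\|\lambda\|$, $\lambda v\in z^\perp$ and $\|\lambda v\|\le\beta\|\lambda\|$. By (1), the right side has norm at most $(2\gamma+1)\beta\|\lambda\|\le3\alpha\|\lambda\|$. □

**Lemma 2.** *Suppose that $\alpha\le1/16$. Let $y\in B$ and $u=\gamma\|y-z\|$. Then $y$ is regular, and for every $b\in\mathbb F$*
$$\|A_yb\|_y\le\frac87\cdot\frac{\|b\|}{1-3\alpha-4u}\le4\|b\|.$$

**Proof.** For $p=(w,\lambda)\in\mathbb F\times\mathbb C^k$ put $\|p\|^2=\|w\|^2+\|\lambda\|^2$ and $v=A_zw+\lambda z$. The two terms of $v$ are orthogonal, so $\|v\|=\|p\|$. Define a linear operator $T$ on $\mathbb F\times\mathbb C^k$ by
$$Tp=\big(Df(y)v,\ (\langle v_i,y_i\rangle)_i\big).$$
Since $Df(z)v=w+Df(z)(\lambda z)$ and $\langle v_i,z_i\rangle=\lambda_i$, we have
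$$Tp-p=\big(Df(z)(\lambda z),\,0\big)+\big((Df(y)-Df(z))v,\,0\big)+\big(0,\,(\langle v_i,y_i-z_i\rangle)_i\big).$$
The first term has norm at most $3\alpha\|p\|$ by Lemma 1. The second has norm at most $3u\|p\|$ by (3). The third has norm at most $\|y-z\|\,\|v\|\le u\|p\|$ by the Cauchy-Schwarz inequality. Thus
$$\|T-I\|\le3\alpha+4u\le\tfrac{11}{16}.$$
It follows that $T$ is invertible and $\|T^{-1}\|\le(1-3\alpha-4u)^{-1}\le16/5$.

Now take $p=T^{-1}(b,0)$. The corresponding $v$ lies in $y^\perp$ and satisfies $Df(y)v=b$, so $y$ is regular. By the least norm property of $A_y$ and (2),
$$\|A_yb\|_y\le\|v\|_y\le\tfrac87\|p\|\le\tfrac87\|T^{-1}\|\,\|b\|.$$
Finally $\frac87\cdot\frac{16}5<4$. □

### Section 2.2. α-Theorem.

We keep the notation of Section 2.1. The starting point below may differ from $z$, so that one induction serves for both theorems.

**Proposition 1.** *Suppose that $\alpha\le1/16$, and let $x\in B$ satisfy*
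$$\|x-z\|+2\beta(f,x)\le\frac1{8\gamma}.$$
*Put $q=8\gamma\beta(f,x)$, so that $q\le1/2$. Then the Newton sequence of $x$ is well defined and converges to a zero $\xi\in B$ of $f$. For all $n\ge0$,*
$$\|x_{n+1}-x_n\|_{x_n}\le q^{2^n-1}\beta(f,x),\qquad d_R(\xi,x_n)\le\sigma q^{2^n-1}\beta(f,x).$$

**Proof.** If $x_n\in B$, then $x_{n+1}$ is defined by Lemma 2, and we put $\beta_n=\beta(f,x_n)=\|x_{n+1}-x_n\|_{x_n}$. We show by induction that $x_n\in B$ and $\beta_n\le q^{2^n-1}\beta_0$. This is clear for $n=0$. If it holds up to $n$, then by (2)
$$\sum_{j=0}^n\|x_{j+1}-x_j\|\le\tfrac98\sigma\beta_0\le2\beta_0, \tag{4}$$
so $x_{n+1}\in B$. We have $f(x_n)+Df(x_n)(x_{n+1}-x_n)=0$, and $B$ is convex. Taylor's formula with (3) and (2) therefore gives
$$\|f(x_{n+1})\|\le\tfrac32\gamma\big(\tfrac98\beta_n\big)^2\le2\gamma\beta_n^2. \tag{5}$$
By Lemma 2, $\beta_{n+1}\le8\gamma\beta_n^2\le q^{2^{n+1}-1}\beta_0$. This completes the induction.

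By (4) the sequence converges to a point $\xi\in B$, and by (5) $f(\xi)=0$.

If $y\in\mathbb E^\star$ and $v\in y^\perp$, the angle between $y_i$ and $y_i+v_i$ is $\arctan(\|v_i\|/\|y_i\|)$, so $d_R(y,y+v)\le\|v\|_y$. In particular $d_R(x_j,x_{j+1})\le\beta_j$. Since $2^{n+j}-1\ge(2^n-1)+(2^j-1)$, we obtain
$$d_R(\xi,x_n)\le\sum_{j\ge0}\beta_{n+j}\le q^{2^n-1}\beta_0\sum_{j\ge0}q^{2^j-1}\le\sigma q^{2^n-1}\beta_0.\qquad\square$$

**Proof of Theorem 1.** Apply Proposition 1 with $z=x$. Its hypothesis $2\beta\le1/(8\gamma)$ is exactly $\alpha\le1/16$. □

### Section 2.3. γ-Theorem.

**Proof of Theorem 2.** Differentiating $f(\mu\zeta)=0$ in $\mu$ shows that $Df(\zeta)$ vanishes on the vectors $\lambda\zeta$, which form the orthogonal complement of $\zeta^\perp$. Hence $\zeta$ is regular. Take $z=\zeta$ in Section 2.1. Then $\alpha=0$, and $\|Df(\zeta)\|\le1$ by (1).

Let $r=\|x-\zeta\|$, so that $\gamma r\le1/32$. Taylor's formula and (3) give $\|f(x)\|\le r+\frac32\gamma r^2\le\frac{67}{64}r$. The first inequality of Lemma 2 then gives
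$$\beta(f,x)\le\frac87\cdot\frac87\cdot\frac{67}{64}\,r\le\frac32r. \tag{6}$$
Thus $r+2\beta(f,x)\le4r\le1/(8\gamma)$, and Proposition 1 applies. It gives the convergence and the first estimate, with $\zeta'=\xi$. Its cases $n=0$ and $n=1$, together with (6), give
$$d_R(\zeta',x)\le\tfrac32\sigma r\le3r,\qquad d_R(\zeta',N_f(x))\le8\sigma\gamma\beta(f,x)^2\le18\sigma\gamma r^2\le30\gamma r^2.\qquad\square$$

**Proof of Corollary 1.** If all the $\lambda_i$ are nonzero, then $v\mapsto\lambda v$ is an isometry from $(y^\perp,\|\cdot\|_y)$ onto $((\lambda y)^\perp,\|\cdot\|_{\lambda y})$. By $(*)$ it carries the solutions of $Df(y)v=f(y)$ onto those of the same equation at $\lambda y$. Hence $N_f(\lambda y)=\lambda N_f(y)$, and we are free to rescale the components of $x$.

Let $\rho=d_R(x,\zeta)$ and $\gamma=\gamma(f,\zeta)$. The angle $\theta_i$ between the lines through the $i$-th components of $x$ and $\zeta$ is at most $1/60$. Replace the $i$-th component of $x$ by the orthogonal projection of $\zeta_i$ onto its line, which is nonzero. Then
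$$\|x-\zeta\|_\zeta^2=\sum_i\sin^2\theta_i\le\rho^2,$$
so the proof of Theorem 2 applies. By (6), $\beta(f,x)\le\frac32\rho$ and $q\le12\gamma\rho\le1/5$. Proposition 1 now gives
$$d_R(\zeta',x_{n+1})\le\frac32\,\sigma\,q^{2^{n+1}-1}\rho\le\frac52\Big(\frac15\Big)^{2^n}\rho\le\Big(\frac12\Big)^{2^n}\rho.\qquad\square$$
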